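# CloneGreedi: A Round-Optimal Parallel Algorithm for Maximizing Submodular Functions with Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parallel rounds are needed to maximize a monotone submodular function when each machine has little memory. Suppose that a solution has at most $k$ elements, a machine holds $bk$ elements, and the data fills $m$ machines. The GreedyML algorithm of Gopal, Ferdous, Maji and Pothen merges partial solutions along a tree with $L=\lceil\log_b m\rceil$ levels, and its guarantee decays like $b/m$.

Our algorithm, CloneGreedi, repeatedly shuffles the data and makes temporary copies of the elements that the machines select. For every hereditary constraint it recovers a $1-\epsilon$ fraction of the sequential Greedy guarantee, even when a machine holds only $O(k/\epsilon+\log n)$ of the $n$ elements.

For a cardinality constraint we prove matching upper and lower bounds. Under mild conditions on the parameters, a $(1-1/e-\epsilon)$-approximation takes
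$$\Theta\!\left(\frac1{\sqrt\epsilon}\cdot\frac{\log m}{\log(b+\log m)}\right)$$
rounds. The lower bound covers every algorithm whose machines evaluate the objective only on elements they hold. It allows any communication pattern, unlimited computation, and quasi-polynomially many machines.

## 1 Introduction

This paper presents CloneGreedi, a parallel algorithm for constrained submodular maximization, together with lower bounds on all algorithms that use the same memory. The setting is common in data summarization. The data is spread over many machines, and each machine has room for only a few solutions.

Two-round algorithms collect all local solutions on one machine, so they need about $\sqrt{nk}$ memory. GreedyML [11] avoids this with an accumulation tree of depth $L$, but it guarantees only the ratio $\alpha b/(m+b)$, where $\alpha$ is the ratio of Greedy. Reshuffling the surviving elements at every level gives $\alpha/(L+1)$ [17]. This raises two questions. Must small memory cost solution quality? Can any algorithm be faster than the accumulation tree?

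The first answer is no. On the same $m$ machines, CloneGreedi attains the ratio $(1-\epsilon)\alpha$ for every hereditary constraint. It takes $O(L/\epsilon)$ rounds when $b\ge16/\epsilon^2$ (Theorem 6).

The second answer depends on the quantity
$$\lambda=\min\{t\in\mathbb Z_{\ge1}:(bt)^t\ge m\}=\Theta\!\left(\left\lceil\frac{\log m}{\log(b+\log m)}\right\rceil\right).$$
For comparison, $L$ is the least $t$ with $b^t\ge m$. Let $k$ be at least polylogarithmic in $n$, let $b$ and $k$ be at least polynomial in $1/\epsilon$, and let $m\ge b^4$. We prove the following.

- For a cardinality constraint, $\Theta(\lambda/\sqrt\epsilon)$ rounds are necessary and sufficient for the ratio $1-1/e-\epsilon$ (Corollary 13).
- Every constant ratio requires $(1-o(1))\lambda$ rounds as $\lambda\to\infty$ (Theorem 10).
- For a matroid constraint, $O(\lambda/\epsilon)$ rounds give the ratio $1-1/e-\epsilon$ (Theorem 7). This is optimal for each fixed $\epsilon$.

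Thus the depth of the accumulation tree is optimal up to a constant factor when $b\ge\log m$. When $b$ is a large constant, it can be beaten by a factor of order $\log\log m$, and by no more.

## 2 Background and Related Work

**Submodular functions.** Let $V$ have $n$ elements, and let $f:2^V\to\mathbb R_{\ge0}$ satisfy $f(\emptyset)=0$. Write $f(u\mid S)=f(S+u)-f(S)$. We assume that $f$ is monotone and submodular, so these gains are nonnegative and do not increase as $S$ grows. The feasible sets form a hereditary family, their maximum size is $k$, and $OPT$ is an optimal feasible set.

Greedy breaks ties by a fixed order on $V$. It is $\alpha$-approximate if $f(\mathrm{Greedy}(A))\ge\alpha f(B)$ for every $A\subseteq V$ and every feasible $B\subseteq A$. For example, $\alpha=1-1/e$ for cardinality constraints and $\alpha=1/(p+1)$ for $p$-systems.

**Machine model.** Let $s=bk$ and $n=ms$, with integers $b,m\ge2$; we pad the data if necessary. In a round, each machine computes and then exchanges messages. It can evaluate $f$ and test feasibility only on subsets of the elements it holds. Local computation is unrestricted, and approximation ratios are in expectation.

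Throughout, $c$ is a sufficiently large absolute constant, and $s\ge c\log n$. In our algorithms, with high probability each machine stores, sends and receives $O(s)$ elements and numbers per round.

### 2.1 Related Work

**Accumulation algorithms.** The table lists the closest guarantees. Memory is given up to constant factors, and $\Delta$ measures the spread of the marginal gains.

| Algorithm | Constraint | Memory | Rounds | Ratio |
|---|---|---|---|---|
| RandGreedi [5] | hereditary | $\sqrt{nk}$ | $2$ | $\alpha/2$ |
| Barbosa et al. [6] | hereditary | $\sqrt{nk}\,\mathrm{poly}(1/\epsilon)$ | $O(1/\epsilon)$ | $\alpha-\epsilon$ |
| Kumar et al. [14] | cardinality | $kn^\delta\log n$ | $O(\log\Delta/(\epsilon\delta))$ | $1-1/e-\epsilon$ |
| Lucic et al. [17] | hereditary | $bk$ | $L+1$ | $\alpha/(L+1)$ |
| GreedyML [11] | hereditary | $bk$ | $L+1$ | $\alpha b/(m+b)$ |
| Theorem 6 | hereditary | $bk$ | $O(L/\epsilon)$ | $(1-\epsilon)\alpha$ |
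| Theorem 7 | matroid | $bk$ | $O(\lambda/\epsilon)$ | $1-1/e-\epsilon$ |
| Corollary 13 | cardinality | $bk$ | $\Theta(\lambda/\sqrt\epsilon)$ | $1-1/e-\epsilon$ |

Liu and Vondrák [16] reach $1-1/e-\epsilon$ in $O(1/\epsilon)$ rounds with memory near $\sqrt{nk}$, and show that their tradeoff is tight for a class of threshold algorithms. Assadi and Khanna [2] prove round lower bounds for coverage in a coordinator model with a fixed adversarial partition.

Adaptivity lower bounds [4, 15] concern a different model, since our machines may query adaptively within a round. Our bounds use oracle access. Comparable bounds for explicitly given inputs face a circuit complexity barrier [19].

**Other work.** Increasing the weight of elements that a sample has missed is Clarkson's idea [8], and our comparison of missed and selected elements is a form of the sampling lemma of Gärtner and Welzl [10]. Hinnenthal, Scheideler and Struijs [12] implement Clarkson's method by duplicating elements in a gossip network, with a round count linear in the dimension. Assadi [1] stops the reweighting early to obtain approximate matchings. Our local routines use the potential of Filmus and Ward [9] and decreasing thresholds [3, 14].

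The nested random layers in our lower bounds come from [4, 13]. We arrange them in a chain, in the spirit of Nesterov's hard quadratic [18] and of [15]. We hide the optimum by local symmetrization, as in [20].

## 3 Description of Our Algorithm

**Cloning.** The parameters are integers $D\ge1$ and $\beta\ge2$, and a number $\gamma\in(0,1/2]$, with $\beta D\le\gamma s$. Each element has one permanent copy and may also have temporary copies, called *clones*. Initially there are no clones. Each of the $r$ rounds has three steps.

1. Every copy moves to an independent, uniformly random machine among the $m$ machines. Let $A_i$ be the set of elements that have a copy on machine $i$.
2. Machine $i$ runs a local routine that picks a set $\mathrm{pick}_i(A_i)\subseteq A_i$ of at most $D$ elements. The map $\mathrm{pick}_i$ is determined by the history before this round.
3. Machine $i$ creates $\beta-1$ clones of each element it picked. Then every clone, old or new, is deleted independently with probability $\gamma$.

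We say that machine $i$ *misses* $u$ in a round if $u\notin A_i$ and $u\in\mathrm{pick}_i(A_i+u)$. This notion is used only in the analysis.

**The Greedy routine.** For a general hereditary constraint, take $D=k$ and $\mathrm{pick}_i=\mathrm{Greedy}$. Machine 0 returns the best solution it has computed.

**Local search routines.** For matroid and cardinality constraints, each machine keeps a state between rounds and changes it by *moves*. A move may *use* one element. It is *available* if the current state allows it and the element it uses, if any, lies in $A_i$.

The machine repeatedly makes the first available move in a fixed order. It stops when none is available, or when it has made $D$ moves that use elements. It picks the elements used. The round is *settled* for this machine if it made fewer than $D$ such moves.

Local search makes few moves in total. We can therefore take $D$ small and $\beta$ large, which is how we gain over the accumulation tree. For a positive multiple $T$ of 6, set
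$$\ell=8\lambda,\qquad r=2T\ell,\qquad \gamma=1/T,\qquad \beta=\lceil\sqrt{b\lambda}\rceil,\qquad D=\lceil4T^8k/\lambda\rceil. \tag{1}$$
Both routines use a number $v$ with $f(OPT)\le v\le2f(OPT)$. Appendix A removes this assumption by using $O(m\log 2k)$ machines.

**The matroid routine.** Let $S_p$ contain each element of $S$ independently with probability $p$, and define
$$g(S)=\int_{1/T}^1\frac{e^{p-1}}p\,\mathbb E[f(S_p)]\,dp.$$
The state is an independent set $S$, initially empty. A move using $u$ adds $u$ and deletes at most one element. It is allowed if the result is independent and $g$ increases by more than $v/(Tk)$. Machine 0 returns the best state it has held, as measured by $f$.

**The cardinality routine.** Scale $f$ so that $v=k$. For $0\le j\le2T^2$, define the threshold and profit
$$\tau_j=2-j/T^2,\qquad \pi_j(S)=f(S)-\tau_j|S|.$$
We build sets $S_0=\emptyset,S_1,\dots,S_{2T^2}$ in $2T$ phases of $\ell$ rounds each. Phase $p$ handles the indices $(p-1)T<j\le pT$. At its start, every machine initializes its own version of each such $S_j$ to $S_{(p-1)T}$. There are two kinds of moves.

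- *Add*, using $u$: put $u$ into $S_j$ if $|S_j|<k$ and $f(u\mid S_j)>\tau_j$.
- *Replace*, using no element: set $S_j\leftarrow S_{j-1}$ if $\pi_j(S_{j-1})>\pi_j(S_j)+k/T^4$.

Machine 0 records its state at the end of one independent, uniformly random round of the phase. These recorded sets are the final $S_j$. After the phase, machine 0 broadcasts $S_{pT}$. Clones are kept from one phase to the next. The output is the recorded set of largest value.

## 4 Analysis of Our Algorithm

The three approximation theorems rest on five lemmas, proved in Appendix B. The first two are standard.

**Lemma 1** ([5]). *If $u\notin\mathrm{Greedy}(A+u)$ for every $u\in B\setminus A$, then $\mathrm{Greedy}(A\cup B)=\mathrm{Greedy}(A)$.*

**Lemma 2.** *If a random set $B\subseteq OPT$ contains each element of $OPT$ with probability at least $p$, then $\mathbb E f(B)\ge p\,f(OPT)$.*

The next lemma is the central one. An element that is often missed multiplies until most machines hold it, so no element can be missed for long.

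**Lemma 3.** *Let $q_t(u)$ be the fraction of machines that miss $u$ in round $t$. For any routine, any $u$, and any $t_0\ge0$, conditionally on the history through round $t_0$,*
$$\mathbb E\sum_{t=t_0+1}^r q_t(u)\le\Lambda,\qquad\text{where }\ \Lambda=\frac{\ln(2\beta m/\gamma)+2\gamma r}{\ln\beta}.$$

All machines have the same state at the start of the algorithm and at the start of each phase. By symmetry, conditionally on the history up to such a time, machine 0 misses $u$ in a later round $t$ with probability $\mathbb E q_t(u)$.

**Lemma 4.** *If a round is settled for a machine and the machine does not miss $u$, then its state at the end of the round allows no move using $u$.*

**Lemma 5.** *If $b\ge100T^{18}$ and $k\ge\lambda$, the parameters (1) satisfy $\beta D\le\gamma s$, $\ \Lambda\le\ell$, and $D\ell\ge32T^8k$.*

**Theorem 6.** *For every hereditary constraint, CloneGreedi with the Greedy routine has ratio at least $\alpha(1-\Lambda/r)$. In particular, if $0<\epsilon<1$ and $b\ge16/\epsilon$, it attains the ratio $(1-\epsilon)\alpha$ on $m$ machines in*
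$$O\!\left(\frac1\epsilon\cdot\frac{\log(bm)}{\log(\epsilon b)}\right)\ \text{rounds}.$$

*Proof.* Choose a uniformly random round. Let $B$ consist of the elements of $OPT$ that machine 0 does not miss in that round. The set $B$ is feasible, so Lemma 1 gives
$$f(\mathrm{Greedy}(A_0))=f(\mathrm{Greedy}(A_0\cup B))\ge\alpha f(B).$$
Lemmas 2 and 3 give $\mathbb E f(B)\ge(1-\Lambda/r)f(OPT)$.

For the second claim, take $\gamma=\epsilon/8$, $\beta=\lfloor\gamma b\rfloor\ge2$, and $r=\lceil2\ln(2bm)/(\epsilon\ln\beta)\rceil$. Each of the two terms of $\Lambda/r$ is then at most $\epsilon/2$. ∎

**Theorem 7.** *Let $0<\epsilon\le1/36$, $b\ge\epsilon^{-c}$, and $k\ge\lambda$. For a matroid constraint, CloneGreedi attains the ratio $1-1/e-\epsilon$ in $O(\lambda/\epsilon)$ rounds.*

*Proof.* On independent sets, $0\le g\le v\ln T$. Hence a machine makes at most $T^2k$ moves in total. Choose a uniformly random round, let $S$ be the state of machine 0 after it, and define $B$ as in the previous proof. By Lemma 5, the round is unsettled with probability at most $T^2k/(Dr)\le1/T$. By Lemmas 2, 3 and 5, $\mathbb E f(B)\ge(1-\frac1{2T})f(OPT)$.

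Suppose the round is settled. We use the matroid exchange theorem [7] in the following form. Each $u\in B\setminus S$ either can be added to $S$ or has a partner $a_u\in S\setminus B$ with $S-a_u+u$ independent, and the partners are distinct. For $u\in B\cap S$, put $a_u=u$. We claim that every $u\in B$ satisfies
$$\int_{1/T}^1e^{p-1}\Big(\mathbb E f(u\mid S_p)-\mathbb E f\big(a_u\mid(S-a_u)_p\big)\Big)dp\le\frac v{Tk},$$
where the second expectation is omitted if $u$ has no partner. For $u\in S$ the integrand is nonpositive. For $u\notin S$, submodularity bounds the left side by the gain in $g$ from the corresponding move, and Lemma 4 applies.

Let $F(p)=\mathbb E f(S_p)$. Then
$$F'(p)=\sum_{a\in S}\mathbb E f\big(a\mid(S-a)_p\big),\qquad \sum_{u\in B}\mathbb E f(u\mid S_p)\ge f(B)-F(p).$$
Summing the claim over $B$ gives
$$\frac vT\ge\int_{1/T}^1e^{p-1}\big(f(B)-F(p)-F'(p)\big)dp\ge(1-e^{1/T-1})f(B)-f(S).$$
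Thus $\mathbb E f(S)\ge(1-1/e-O(1/T))f(OPT)$. Take $T=\Theta(1/\epsilon)$. ∎

For a cardinality constraint the error is quadratic in $1/T$. A typical element is missed in $O(1)$ of the $2T$ recorded rounds, and when it is missed, its gain exceeds the threshold by only $O(1/T)$.

**Theorem 8.** *Let $0<\epsilon\le1/36$, $b\ge\epsilon^{-c}$, and $k\ge\lambda$. For a cardinality constraint, CloneGreedi attains the ratio $1-1/e-\epsilon$ in $O(\lambda/\sqrt\epsilon)$ rounds.*

*Proof.* A broadcast takes $O(\lambda)$ rounds (Appendix A), so the algorithm takes $O(T\lambda)$ rounds. It suffices to prove the ratio $1-1/e-O(T^{-2})$.

*Step 1: the recorded rounds are settled.* Within a phase, $\pi_j(S_j)$ never decreases and is at most $k$. It starts nonnegative, by induction on the phases, because the thresholds decrease. So each $S_j$ is replaced at most $T^4$ times, and a machine makes at most $2T^5k$ additions per phase.

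A recorded round is therefore unsettled with probability at most $2T^5k/(D\ell)\le1/(16T^3)$. Let $\mathcal G$ be the event that all recorded rounds are settled. Then $\Pr[\mathcal G]\ge1-T^{-2}$. On $\mathcal G$, the recorded sets have these properties:

- **(a)** $\pi_j(S_j)\ge\pi_j(S_{j-1})-k/T^4$ for all $j\ge1$.
- **(b)** $S_j\supseteq S_{pT}$ whenever $pT\le j$.
- **(c)** If $|S_j|<k$ and machine 0 does not miss $u$ in the round that records $S_j$, then $f(u\mid S_j)\le\tau_j$. This is Lemma 4.

*Step 2: the number of misses has bounded second moment.* Let $I_p(u)$ indicate that machine 0 misses $u$ in the recorded round of phase $p$, and let $N_u=\sum_pI_p(u)$. For each $p\ge0$, conditionally on the history through phase $p$, Lemmas 3 and 5 give $\mathbb E\sum_{p'>p}I_{p'}(u)\le\Lambda/\ell\le1$. Hence
$$\mathbb E N_u^2=\mathbb E N_u+2\,\mathbb E\sum_pI_p(u)\sum_{p'>p}I_{p'}(u)\le3\,\mathbb E N_u\le3.$$
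Let $B=\{u\in OPT:N_u\le T\}$. By Markov's inequality and Lemma 2, $\mathbb E[f(OPT)-f(B)]\le3k/T^2$.

*Step 3: the average deficit is small.* Put $\omega=f(OPT)/k\in[1/2,1]$ and $f_j=f(S_j)/k$. Let $j^*$ be the first index with $|S_j|=k$, or $2T^2+1$ if there is none. Define
$$\Gamma_j=(\omega-\tau_j-f_j)_+,\qquad \Gamma=T^{-2}\sum_{j<j^*}\Gamma_j.$$
For $j\le T^2$ we have $\tau_j\ge1$, so $\Gamma_j=0$.

Assume $\mathcal G$, and let $j<j^*$ belong to a phase $p>T$. For $u\in B$ we claim that
$$f(u\mid S_j)\le\tau_j+I_p(u)N_u/T.$$
If $I_p(u)=0$, this is (c). Otherwise, since $N_u\le T<p$, some phase $p'$ with $p-N_u\le p'<p$ has $I_{p'}(u)=0$. Then (b) and (c) give $f(u\mid S_j)\le\tau_{p'T}\le\tau_j+N_u/T$.

Since $f(B)\le f(S_j)+\sum_{u\in B}f(u\mid S_j)$, we obtain
$$k\Gamma_j\le f(OPT)-f(B)+\frac1T\sum_{u\in OPT}I_p(u)N_u.$$
There are at most $T^2$ such indices $j$, and at most $T$ in each phase. Therefore
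$$k\Gamma\le f(OPT)-f(B)+T^{-2}\sum_{u\in OPT}N_u^2.$$
By Step 2, $\mathbb E[\Gamma\,\mathbf 1_{\mathcal G}]\le6/T^2$.

*Step 4: a small deficit gives a good solution.* We show that on $\mathcal G$,
$$\max_jf_j\ge(1-1/e)\omega-144\Gamma-36/T^2. \tag{2}$$
Taking expectations then proves the theorem.

Suppose first that $|S_j|<k$ whenever $\tau_j\ge1/12$. At least $T^2/12$ indices have $1/12\le\tau_j\le1/6$, and one of them has $\Gamma_j\le12\Gamma$. Since $1/6\le\omega/e$, this index proves (2).

Otherwise $\tau:=\tau_{j^*}\ge1/12$. If $\tau\ge\omega$, then $f_{j^*}\ge\omega$ because profits are nonnegative. So assume $\tau<\omega$. For $j\le j^*$ put $\phi_j=f_j/\tau_j-|S_j|/k$. Property (a) gives, for $j<j^*$,
$$\phi_{j+1}-\phi_j\ge f_j\int_{\tau_{j+1}}^{\tau_j}\frac{dt}{t^2}-\frac{12}{T^4}.$$
On this interval, $f_j\ge(\omega-t)_+-T^{-2}-\Gamma_j$. Summing from $\phi_0=0$ yields
$$\phi_{j^*}\ge\int_\tau^\omega\frac{\omega-t}{t^2}\,dt-144\Gamma-\frac{36}{T^2}.$$
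The integral equals $\omega/\tau-1-\ln(\omega/\tau)$. Since $\tau\le1$,
$$f_{j^*}=\tau(1+\phi_{j^*})\ge\omega-\tau\ln(\omega/\tau)-144\Gamma-36/T^2.$$
Finally, $\tau\ln(\omega/\tau)\le\omega/e$, which proves (2). ∎

## 5 Lower Bounds

We prove the lower bounds for a cardinality constraint, in a model stronger than that of Section 2. In each round, a coordinator with unlimited memory chooses $M$ *blocks* of at most $s$ elements. It learns $f$ on all subsets of each block. At the end it outputs any set $S$ with $|S|\le k$.

The coordinator can simulate any algorithm on $M$ machines of memory $s$. We draw $f$ at random, so it suffices to bound $\mathbb E f(S)/\mathbb E f(OPT)$ for deterministic coordinators.

**Hidden layers.** Split $V$ into publicly known groups. In group $V_j$, draw nested sets $V_j=U_{j,0}\supseteq U_{j,1}\supseteq\cdots$, where each set keeps every element of its predecessor independently with probability $\rho$. Write $W_{j,i}=U_{j,i}\setminus U_{j,i+1}$.

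The sets $U_{j,i}$ with $i\ge1$ are *hidden*; let $N$ be their number. A *schedule* is a list of $R$ hidden sets in which $U_{j,i}$, for $i\ge2$, appears only after $U_{j,i-1}$. Fix $d\ge6\rho s$. A set is *$t$-thin* if it has at most $d$ elements in every hidden set other than the first $t-1$ scheduled sets.

**Lemma 9.** *Suppose that for each $t<R$, the function $f$ agrees on $t$-thin sets with a function determined by the first $t$ scheduled sets. Then the output of a coordinator using fewer than $R$ rounds is $R$-thin with probability at least $1-RMN2^{-d}$.*

### 5.1 Constant approximation ratios

**Theorem 10.** *For every integer $h\ge1$, an algorithm using fewer than $h$ rounds on $M$ machines of memory $s$ has ratio*
$$O\!\left(\frac{hb}{m^{1/h}}+\frac{h\log(2hMk)}k\right).$$

*Proof.* Use one group, with hidden sets and schedule $U_1,\dots,U_h$. Take $\rho=m^{-1/h}$ and $d=6\rho s+\log_2(2h^2Mk)$. The function
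$$f(S)=\sum_{i=0}^{h-1}\min\{|S\cap W_i|,d\}+|S\cap U_h|$$
is monotone and submodular. On a $t$-thin set it equals $\sum_{i<t}\min\{|S\cap W_i|,d\}+|S\cap U_t|$, so Lemma 9 applies. The output is $h$-thin with probability at least $1-1/k$, and its value never exceeds $k$. Hence $\mathbb E f(S)\le(h+1)d+1$.

On the other hand, $\mathbb E|U_h|=s\ge2k$. A Chernoff bound gives $\mathbb E f(OPT)\ge k(1-e^{-k/4})\ge k/5$. ∎

Fix $\eta\in(0,1)$, and let $M\le n^{\log n}$ and $k\ge\log^4n$. If $h\le(1-\eta)(\lambda-1)$, the first term is at most $(b(\lambda-1))^{-\eta}$. So the ratio tends to zero as $\lambda\to\infty$.

When $L\to\infty$ and $\log b/\log L\to\infty$, we have $\lambda\sim L$, and the tree depth is a sharp threshold. With $(1-\eta)L$ rounds, every algorithm has ratio $o(1)$. With $(1+\eta)L$ rounds, Theorem 6 with $\gamma=1/2$ and $\beta=\lfloor b/2\rfloor$ gives the ratio $\alpha\eta/(1+\eta)-o(1)$.

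### 5.2 Ratios close to $1-1/e$

We now link $T+1$ groups so that the layers of a group cannot be uncovered until the preceding group has been searched. Fix integers $T,h\ge1$, and put $\theta=1/(2T)$ and $\kappa=1/(400T^2)$. Define weights
$$w_0=e^{-\theta},\qquad w_j=2\cosh\theta\quad(0<j<T),\qquad w_T=\cosh\theta.$$
Their sum is $w=2T\cosh\theta-\sinh\theta$. Let $k_j=kw_j/w$ and $d=\kappa k/(4Th)$. Then $\sum_jk_j=k$, $\ k_j\ge k/(4T)$, and $hd/k_j\le\kappa$. We assume $d\ge1$.

Take groups $V_0,\dots,V_T$ of nearly equal size, each with hidden sets $U_{j,1},\dots,U_{j,h+1}$. The schedule lists the sets $U_{j,i}$ with $1\le i\le h$ in lexicographic order of $(j,i)$, so $R=(T+1)h$. For $S\subseteq V$, put $x_0=0$ and
$$x_j=\frac{|S\cap W_{j,0}|}{k_j}\quad(j\ge1).$$
For all $j$, put
$$y_j=\frac{\sum_{i=1}^{h-1}\min\{|S\cap W_{j,i}|,d\}+|S\cap W_{j,h}|}{k_j},\qquad o_j=\min\Big\{1,\frac{|S\cap U_{j,h+1}|}{k_j}\Big\},\qquad z_j=y_j+o_j.$$
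Define
$$P(y,o)=\begin{cases}1+\kappa-y-o&\text{if }y+o\le\kappa,\\ e^{\kappa-y-o}&\text{if }o\le\kappa\le y+o,\\ e^{-y}(1+\kappa-o)&\text{if }\kappa\le o\le1,\end{cases}\qquad Q(t)=e^{(\kappa-t)_+}-1-(\kappa-t)_+.$$
The objective is $f(S)=e^\kappa-\frac1T\sum_{j=1}^TH_j$, where
$$H_j=e^{-(x_{j-1}+x_j)/2}\left[\frac{P(y_{j-1},o_{j-1})+P(y_j,o_j)}2+Q\Big(\frac{z_{j-1}+z_j}2\Big)\right].$$

Informally, $H_j$ is the uncovered part of a cell with two halves, one belonging to group $j-1$ and one to group $j$. Elements of $W_{j,0}$ cover both adjacent cells evenly, while deeper elements cover only their own halves. Because $x_0=0$, covering every cell evenly at rate one requires deep elements from all groups. A solution without the last group must spread an imbalance along the chain, and this costs order $1/T^2$.

**Lemma 11.** *The function $f$ has the following properties.*

1. *It is monotone and submodular, with $f(\emptyset)=0$ and $f\le2$.*
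2. *It satisfies the hypothesis of Lemma 9.*
3. *If $|U_{j,h+1}|\ge k$ for all $j$, then $f(OPT)\ge1-\kappa$.*
4. *Every $R$-thin set $S$ with $|S|\le k$ has $f(S)\le1-\frac1e-\frac1{8eT^2}+3\kappa$.*

**Theorem 12.** *Let $0<\epsilon\le1/36$, $b\ge\epsilon^{-c}$, $k\ge(\epsilon^{-1}\log n)^c$, and $m\ge b^4$. Every algorithm with ratio $1-1/e-\epsilon$ on at most $n^{\log n}$ machines of memory $s$ uses at least $\lambda/(36\sqrt\epsilon)$ rounds.*

*Proof.* Take $T=\lfloor1/(6\sqrt\epsilon)\rfloor$ and $h=\max\{1,\lfloor(\lambda-1)/2\rfloor-1\}$. Then $h\ge\lambda/6$, so $R\ge\lambda/(36\sqrt\epsilon)$.

We have $(b^2h)^{h+1}\le m$. For $h=1$ this is the assumption $m\ge b^4$. Otherwise it follows from $2(h+1)\le\lambda-1$ and $(b(\lambda-1))^{\lambda-1}<m$. Take
$$\rho=\frac d{6s}=\frac1{9600T^3hb}\ge\frac1{b^2h}.$$
Then $\mathbb E|U_{j,h+1}|\ge|V_j|/m\ge2k$. The hypothesis of Lemma 11(3) therefore fails with probability at most $(T+1)e^{-k/4}\le\kappa$, and $\mathbb E f(OPT)\ge1-2\kappa$.

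Since $h\le\log_2n$ and $d=k/(1600T^3h)$, the assumption on $k$ gives $d\ge1$ and $RMN2^{-d}\le\kappa$. Suppose the algorithm uses fewer than $R$ rounds. Lemmas 9 and 11 give
$$1-\frac1e-\epsilon-2\kappa\le\mathbb E f(S)\le1-\frac1e-\frac1{8eT^2}+5\kappa.$$
Thus $\epsilon\ge\left(\frac1{8e}-\frac7{400}\right)T^{-2}>1/(36T^2)$, which contradicts the choice of $T$. ∎

**Corollary 13.** *Under the hypotheses of Theorem 12, the optimal number of rounds for a $(1-1/e-\epsilon)$-approximation under a cardinality constraint is $\Theta(\lambda/\sqrt\epsilon)$, with absolute implied constants.*

*Proof.* Combine Theorems 8 and 12. To keep the memory below $s$, apply Theorem 8 with accuracy $\epsilon/2$ and with $b$ divided by a constant. This changes $\lambda$ by a constant factor. Aborting on memory overflow lowers the ratio by at most $n^{-2}\le\epsilon/2$ (Appendix A). ∎

## 6 Conclusion and Future Work

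Small memory costs rounds, but it need not cost solution quality. For a cardinality constraint, the optimal number of rounds is the product of a memory term $\lambda$ and an accuracy term $\epsilon^{-1/2}$.

Two gaps remain for other constraints. For matroids, the accuracy term lies between $\epsilon^{-1/2}$ and $\epsilon^{-1}$. For general $p$-systems, our memory term is $L$ rather than $\lambda$. We have not optimized the powers of $T$ in (1), and we have not run experiments. The Greedy routine has small constants and is the natural one to test against GreedyML.

## References

1. S. Assadi. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. SOSA 2024.
2. S. Assadi and S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. SODA 2018.
3. A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. SODA 2014.
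4. E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. STOC 2018.
5. R. Barbosa, A. Ene, H. L. Nguyen, and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. ICML 2015.
6. R. Barbosa, A. Ene, H. L. Nguyen, and J. Ward. A new framework for distributed submodular maximization. FOCS 2016.
7. R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1969.
8. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
9. Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
10. B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.
11. S. Gopal, S M Ferdous, H. Maji, and A. Pothen. GreedyML: A parallel algorithm for maximizing constrained submodular functions. arXiv:2403.10332.
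12. K. Hinnenthal, C. Scheideler, and M. Struijs. Fast distributed algorithms for LP-type problems of low dimension. DISC 2019.
13. R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *J. Comput. Syst. Sci.*, 1988.
14. R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. SPAA 2013.
15. W. Li, P. Liu, and J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. STOC 2020.
16. P. Liu and J. Vondrák. Submodular optimization in the MapReduce model. SOSA 2019.
17. M. Lucic, O. Bachem, M. Zadimoghaddam, and A. Krause. Horizontally scalable submodular maximization. ICML 2016.
18. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
19. T. Roughgarden, S. Vassilvitskii, and J. R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). *J. ACM*, 2018.
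20. J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

## A Memory and Communication Complexity

**Memory.** At most $\beta Dm\le\gamma n$ clones are created per round. Draw a lifetime and a sequence of destinations in advance for each potential clone. The number of copies that a given machine receives in a given round is then at most a sum of independent indicators with mean at most
$$\frac1m\Big(n+\gamma n\sum_{a\ge1}(1-\gamma)^a\Big)\le2s.$$
It exceeds $4s$ with probability at most $e^{-2s/3}$. Since $s\ge c\log n$, a union bound shows that this happens anywhere with probability at most $n^{-2}$. New clones take at most $s$ further places, and the stored sets take $O(s)$ places.

**Broadcasts.** Split the set to be broadcast into $\lambda$ pieces of size at most $\lceil k/\lambda\rceil\le2k/\lambda$. Send each piece down its own tree with $m$ leaves and branching factor $b\lambda$. These trees have depth at most $\lambda$.

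On any level they have at most $\lambda\lceil m/(b\lambda)\rceil\le2m$ internal nodes in total, so each machine hosts at most two. Each node sends at most $2s$ elements. The broadcast therefore takes $O(\lambda)$ rounds.

**Estimating the optimum.** A tree with branching factor $b\lambda\le s$ finds and distributes the largest value $f_{\max}$ of a feasible singleton in $O(\lambda)$ rounds. The case $f_{\max}=0$ is trivial. Otherwise, one of the numbers $2^if_{\max}$ with $0\le i\le\lceil\log_2k\rceil$ is a valid $v$.

We run these $J=O(\log 2k)$ guesses on disjoint sets of $m$ machines and return the best result. Replicating the input takes two rounds. Each machine scatters its data over $J$ helpers, and each helper sends its piece to the $J$ runs.

**Local computation.** The Greedy and cardinality routines take polynomial time. The matroid routine is stated with exact values of $g$, which the model permits. As in [9], these values can be estimated by sampling.

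## B Omitted Proofs

### B.1 Proofs of Lemmas 1 and 2

For Lemma 1, suppose that Greedy on $A\cup B$ selects an element outside $A$, and let $u$ be the first one. Greedy on $A+u$ makes the same choices up to and including $u$, a contradiction. So the run selects only elements of $A$ and coincides with the run on $A$.

For Lemma 2, write $OPT=\{u_1,u_2,\dots\}$. Submodularity gives
$$f(B)\ge\sum_{u_i\in B}f(u_i\mid\{u_1,\dots,u_{i-1}\}).$$
These gains are nonnegative, and their sum over all of $OPT$ is $f(OPT)$. Take expectations. ∎

### B.2 Proof of Lemma 3

Condition on the history before a round. Let $\nu\ge1$ be the number of copies of $u$, and let $Y\le\min\{\nu,m\}$ be the number of machines that pick $u$. Put $\xi=\Pr[u\notin A_i]=(1-1/m)^\nu$. Bernoulli's inequality gives $1-\xi\ge\xi\nu/m$.

Let $p_i$ be the probability that $u\in\mathrm{pick}_i(A_i+u)$. This event depends only on the destinations of copies of other elements, so it is independent of whether $u\in A_i$. Hence
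$$\mathbb E Y=(1-\xi)\sum_ip_i\ge\frac\nu m\,\xi\sum_ip_i=\nu\,\mathbb E q_t(u).$$

After cloning there are $\nu^+=\nu+(\beta-1)Y$ copies. Since $Y/\nu\in[0,1]$, concavity of the logarithm gives $\ln(\nu^+/\nu)\ge(Y/\nu)\ln\beta$.

After deletion there are $\nu'=1+\mathrm{Bin}(\nu^+-1,1-\gamma)$ copies, and
$$\mathbb E[\nu^+/\nu'\mid\nu^+]=\frac{1-\gamma^{\nu^+}}{1-\gamma}\le e^{2\gamma}.$$
By Jensen's inequality, $\mathbb E\ln(\nu'/\nu^+)\ge-2\gamma$. Combining these bounds,
$$\mathbb E\ln(\nu'/\nu)\ge\mathbb E q_t(u)\ln\beta-2\gamma. \tag{3}$$

Now let $\nu_t$ be the number of copies after round $t$, and condition on the history through round $t_0$. The recurrence $\mathbb E[\nu'-1]\le(1-\gamma)(\nu-1+\beta m)$ gives $\mathbb E\nu_r\le\nu_{t_0}+\beta m/\gamma$. By Jensen's inequality, $\mathbb E\ln(\nu_r/\nu_{t_0})\le\ln(2\beta m/\gamma)$. Summing (3) over the rounds proves the lemma. ∎

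### B.3 Proofs of Lemmas 4 and 5

For Lemma 4, a settled run stops because no move is available. This proves the claim when $u\in A_i$. If $u\notin A_i$ and $u$ is not missed, the run on $A_i+u$ never uses $u$. It therefore coincides with the run on $A_i$ and is also settled, so its final state allows no move using $u$.

For Lemma 5, $k\ge\lambda$ gives $D\le5T^8k/\lambda$. Hence
$$\beta D\le2\sqrt{b\lambda}\cdot5T^8k/\lambda\le10T^8\sqrt b\,k\le bk/T=\gamma s.$$
Next, $\beta\ge10T^9$ gives $\beta\ge2/\gamma$ and $\ln\beta\ge8$. Also $m\le(b\lambda)^\lambda\le\beta^{2\lambda}$. Thus $\Lambda\le2+2\lambda+\ell/2\le\ell$. The bound on $D\ell$ is immediate from (1). ∎

### B.4 Proof of Lemma 9

Run the coordinator with the substitute function for round $t$ answering the queries of round $t$. Treat its output as a block of one further round. In this run, the blocks of round $t$ are determined by the first $t-1$ scheduled sets.

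Conditionally on those sets, any other hidden set contains elements independently, each with probability at most $\rho$. Its intersection with a block has mean at most $\rho s\le d/6$. By a Chernoff bound, the intersection exceeds $d$ with probability at most $2^{-d}$.

So with probability at least $1-RMN2^{-d}$, every block of every round $t$ is $t$-thin. Subsets of $t$-thin sets are $t$-thin. By induction on $t$, the true run then coincides with this run. Its output is $t$-thin for some $t\le R$, and hence $R$-thin. ∎

### B.5 Proof of Lemma 11

*Part 1.* Consider the class of nonnegative, continuously differentiable functions $G$ for which each $-\partial_iG$ is nonnegative and nonincreasing in every variable. This class is closed under nonnegative linear combinations and, by the product rule, under products. It contains $e^{-(x+x')/2}$ and $Q((y+o+y'+o')/2)$.

It also contains $P$. In the three regions defining $P$, the pair $(-\partial_yP,-\partial_oP)$ equals
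$$(1,1),\qquad(e^{\kappa-y-o},e^{\kappa-y-o}),\qquad\big(e^{-y}(1+\kappa-o),e^{-y}\big).$$
These expressions are nonnegative and nonincreasing. They agree on the common boundaries, as do the values of $P$. So $\sum_jH_j$ belongs to the class, as a function of the variables $x_j,y_j,o_j$.

Adding an element to $S$ raises at most one of these variables, by an amount that does not increase as $S$ grows. Integrating the corresponding partial derivative shows that $f$ is monotone and submodular. At $S=\emptyset$, each $H_j$ equals $1+\kappa+Q(0)=e^\kappa$. Hence $f(\emptyset)=0$ and $f\le e^\kappa\le2$.

*Part 2.* We use two identities. If $o\le\kappa$, then $P(y,o)$ depends only on $y+o$. If $z_{j-1},z_j\le\kappa$, then
$$H_j=\exp\Big(\kappa-\frac{(x_{j-1}+z_{j-1})+(x_j+z_j)}2\Big). \tag{4}$$

Let $U_{a,i}$ be the $t$-th scheduled set, and let $S$ be $t$-thin. No set $U_{j,h+1}$ is scheduled, so $o_j\le d/k_j\le\kappa$ for all $j$. Thus $f(S)$ depends only on the numbers $x_j$ and $z_j$.

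- For $j<a$, both numbers are determined by $U_{j,1},\dots,U_{j,h}$.
- For $j=a$, the bound $|S\cap U_{a,i}|\le d$ gives
$$k_az_a=\sum_{i'=1}^{i-1}\min\{|S\cap W_{a,i'}|,d\}+|S\cap U_{a,i}|\le hd.$$
So $x_a$ and $z_a$ are determined by $U_{a,1},\dots,U_{a,i}$, and $z_a\le\kappa$.
- For $j>a$, the bound $|S\cap U_{j,1}|\le d$ gives $z_j\le\kappa$ and $x_j+z_j=|S\cap V_j|/k_j$.

Hence the first $t$ scheduled sets determine $H_j$ directly for $j\le a$, and through (4) for $j>a$.

*Part 3.* Choose $\lfloor k_j\rfloor$ elements from each $U_{j,h+1}$. This set is feasible and has $x_j=y_j=0$. Since $k_j\ge hd/\kappa\ge1/\kappa$, it has $o_j\ge1-\kappa$. So each $H_j$ is at most $2\kappa$, and $f\ge e^\kappa-2\kappa\ge1-\kappa$.

*Part 4.* The computation in Part 2, with $t=R$, gives $z_T\le\kappa$ and $o_j\le\kappa$ for all $j$. Hence $P(y_j,o_j)\ge e^{-z_j}$. Since $Q\ge0$, we have $H_j\ge\frac12(e^{-a_j}+e^{-a_j'})$, where
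$$a_j=\frac{x_{j-1}+x_j}2+z_{j-1},\qquad a_j'=\frac{x_{j-1}+x_j}2+z_j.$$
The tangent lines of $e^{-a}$ at $1+\theta$ and $1-\theta$ give
$$2eH_j\ge4\cosh\theta-2\theta\sinh\theta-(e^{-\theta}a_j+e^\theta a_j').$$
Using $x_0=0$ and $\sum_jk_j(x_j+z_j)\le|S|\le k$, we obtain
$$\sum_{j=1}^T(e^{-\theta}a_j+e^\theta a_j')=\sum_{j=0}^Tw_j(x_j+z_j)+z_T\sinh\theta\le w+\kappa.$$
Recall that $2T\theta=1$ and $w=2T\cosh\theta-\sinh\theta$. Summing over $j$ gives $2e\sum_jH_j\ge2T\cosh\theta-\kappa$. Therefore
$$f(S)\le e^\kappa-\frac{\cosh\theta}e+\kappa\le1-\frac1e-\frac1{8eT^2}+3\kappa,$$
where we used $e^\kappa\le1+2\kappa$ and $\cosh\theta\ge1+\theta^2/2$. ∎
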